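\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CS}{\mathcal{CS}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}

\title{Bayesian variance change point localization is minimax optimal for every tail and every mixing rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cappello and Madrid Padilla showed that a conjugate Gaussian posterior locates a fixed change in the variance of $T$ observations to within $\sqrt T\log^{1+\epsilon}T$, given geometric mixing and more than four moments. Later work reduced the error to slightly more than $\kappa^{-2}\log^2T$ for a change of size $\kappa$. We determine the minimax localization error for every strong mixing rate and every tail bound that gives a finite variance, and we prove that the same posterior attains it without knowing either. The upper and lower bounds are nonasymptotic and agree up to constants. The error has order $\kappa^{-2}$ exactly when the Doukhan--Massart--Rio integral for the squared data is finite. The same integral decides whether credible sets can be calibrated. If it is finite, their worst-case coverage tends to one with their level. If it is infinite, their worst-case coverage is zero at every level.
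\end{abstract}

\section{Introduction}

Locating a change in the variance of a sequence is a classical problem \cite{IT}. A Bayesian treatment, going back to Smith \cite{Smith}, returns a distribution over time instances, which gives both a point estimate and a credible set. Cappello and Madrid Padilla \cite{CP} built a fast method, PRISCA, from a conjugate model of this type. The model assumes independent Gaussian data. However, sequences whose variance is of interest are often heavy tailed and persistent, so it matters what the posterior does outside the model.

Theorem 1 of \cite{CP} gives a first answer. It assumes geometric $\alpha$-mixing, more than four moments, and a change of fixed size far from the boundary. It concludes that the posterior mode, taken over times away from the boundary, is within $\sqrt T\log^{1+\epsilon}T$ of the change. The best result we know for this posterior is due to Berlind, Cappello and Madrid Padilla \cite[Theorems 2 and 4]{BCP}. For a change of size $\kappa$, they obtain the error $\kappa^{-2}\log T$ for independent sub-Gaussian data. For stationary, geometrically mixing segments with more than four moments, they obtain $g_T\kappa^{-2}\log^2T$ for any $g_T\to\infty$. The known lower bound for Gaussian data has order $\kappa^{-2}$ \cite{WYR}.

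These results leave a logarithmic gap. They also do not cover infinite fourth moments or slow mixing, where one might expect a Gaussian likelihood to lose to other procedures. We show that, in the minimax sense and at any fixed confidence level, it does not.

\subsection{Our contributions and related work}

We describe a class of distributions by a tail bound and a mixing rate, both arbitrary, and attach to it an explicit function $\omega(r)$. Our contributions are the following. (a) The posterior locates a change to within $r$ time instances once $\kappa$ exceeds a constant times $\omega(r)$. (b) No procedure can do so when $\kappa$ is below a smaller constant times $\omega(r)$. (c) We bound the size of the credible sets and find the level they need in order to cover the change point.

For example, suppose that $\PP(|Y_t|>y)\lesssim y^{-\nu}$ with $\nu>2$ and that the mixing coefficients are $O(k^{-\beta})$ with $\beta>0$. The minimax error then has order
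\[
\kappa^{-\max\left\{2,\ \frac{1+1/\beta}{1-2/\nu}\right\}},
\]
with an extra factor $\log(1/\kappa)$ when the two exponents coincide.

Errors free of $\log T$ are known for frequentist estimators of a change in mean under short-range dependence or independence \cite{Bai,VFLR}. Our use of H\'ajek--R\'enyi type inequalities follows \cite{Bai}. Ben Hariz, Wylie and Zhang \cite{BWZ} allow correlations of order $k^{-\beta}$ with $\beta<1$ and obtain the error $O_P(\kappa^{-2/\beta})$ for CUSUM-type estimators. This is $O_P(1)$ for a fixed change, but for variances it requires four moments. For bounded data with mixing rate $k^{-\beta}$, $\beta<1$, our exact order is the smaller $\kappa^{-1-1/\beta}$. For independent data, the exponent $\nu/(\nu-2)$ corresponds to the known rate for estimating a mean without a variance \cite{DLLO}; see \cite{LCWY} for change point testing under heavy tails.

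Combining tails and mixing through quantile functions is an idea of Rio \cite{Rio93} and of Doukhan, Massart and Rio \cite{DMR}. Our maximal inequality adapts the truncation and blocking arguments of \cite{Rio95,Rio17}. The function $\omega$ has the form of an interpolation $K$-functional \cite{Holm}. The lower bound realizes the dual of this functional by a process of Poisson pulses, a version of the $M/G/\infty$ model of long memory \cite{Cox}.

Section \ref{sec:model} recalls the model and states the localization results. Section \ref{sec:ext} treats credible sets and a varying mean, and Section \ref{sec:disc} discusses limitations. The proofs are in the Supplementary Material.

\section{Model for a single change in variance}\label{sec:model}

We observe $Y_1,\dots,Y_T$ and write $X_t=Y_t^2/\sigma_l^2$, where the baseline variance $\sigma_l^2$ is known. In the working model of \cite{CP}, the change point has prior probabilities $\pi_t$. The observations are independent, $N(0,\sigma_l^2)$ before the change point and $N(0,\sigma_l^2/s^2)$ from it onwards, with $s^2\sim\mathrm{Gamma}(a_0,a_0)$. The posterior probability of a change at $t$ is
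\begin{equation}\label{eq:post}
\alpha_t\propto\pi_t\exp\Big(-\frac12\sum_{j<t}X_j\Big)\frac{\Gamma(a_t)}{b_t^{a_t}},\qquad
a_t=a_0+\frac{T-t+1}2,\quad b_t=a_0+\frac12\sum_{j\ge t}X_j.
\end{equation}
The point estimate $\hat t$ is any maximizer of $\alpha_t$. The credible set $\CS(p)$ collects time instances in decreasing order of $\alpha_t$ until their total mass exceeds $p$.

\subsection{Theory}

The $k$th mixing coefficient of a sequence $(Z_i)$ is the supremum of $|\PP(F\cap G)-\PP(F)\PP(G)|$ over all $t$, all $F\in\sigma(Z_i:i\le t)$ and all $G\in\sigma(Z_i:i\ge t+k)$. Fix a constant $B\ge4$, a nonincreasing function $Q:(0,1)\to[2,\infty)$ with $\int_0^1Q\le B$, and a sequence $1=\zeta_0\ge\zeta_1\ge\cdots$ tending to zero.

\begin{assumption}\label{ass:data}
For some $t_0\in\{2,\dots,T\}$ and $v\ge1/B$, we have $\E X_t=1$ for $t<t_0$ and $\E X_t=v$ for $t\ge t_0$. In addition:
\begin{enumerate}[a.]
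\item $\PP(X_t>Q(u))\le u$ for all $t$ and all $u\in(0,1)$.
\item The segments $(X_t)_{t<t_0}$ and $(X_t)_{t\ge t_0}$ each have mixing coefficients at most $\zeta_k$.
\item Each segment is distributed as a stretch of a strictly stationary sequence, indexed by $\mathbb Z$, whose mixing coefficients are at most $\zeta_k$.
\end{enumerate}
\end{assumption}

We write $\kappa=|v-1|$ and $\Delta=T-t_0+1$. Part a.\ implies $v\le B$, so $\kappa\le B$. The normalization $Q\ge2$ does not restrict the data, since $Q$ is only an upper bound. The two segments may depend on each other in any way.

\begin{assumption}\label{ass:prior}
We have $a_0>0$. The support of $\pi$ is $\cT=\{1,\dots,T-m+1\}$ for an integer $1\le m\le\min\{\Delta,T/2\}$, and $\pi_s\le B\pi_t$ for all $s,t\in\cT$.
\end{assumption}

The choice $m=1$ means that no time instance is excluded. Define
\[
A(u)=\#\{k\ge0:\zeta_k>u\},\qquad I(u)=\int_0^uQ,\qquad V(u)=\int_u^1AQ^2,
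\]
and
\begin{equation}\label{eq:omega}
\omega(n)=\inf_{0\le u\le1}\Big\{I(u)+\sqrt{V(u)/n}\Big\},\qquad N(\kappa)=\min\{n\ge1:\omega(n)\le\kappa\}.
\end{equation}
Let $\Sigma=V(0)\in[4,\infty]$. The condition $\Sigma<\infty$ is that of the central limit theorem in \cite{DMR}. It follows from the definition that
\begin{equation}\label{eq:props}
2/\sqrt n\le\omega(n)\le B,\qquad \omega(n)\downarrow0,\qquad n\,\omega(n)^2\uparrow\Sigma.
\end{equation}

\begin{theorem}\label{thm:upper}
There are constants $c,C>0$, depending only on $B$ and $a_0$, with the following property. Suppose that Assumptions \ref{ass:data} and \ref{ass:prior} hold. Let $\delta\in(0,1)$ and $r\in\{1,\dots,\Delta\}$ satisfy
\begin{equation}\label{eq:snr}
\kappa\ge C\omega(r)/\delta,
\end{equation}
and suppose that either
\[
\text{\rm(i)}\ \ m\ge T/B\qquad\text{or}\qquad\text{\rm(ii)}\ \ \Delta\kappa^2\ge C\delta^{-2}\,T\omega(T)^2\log T.
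\]
Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\alpha_t\le\min\{\alpha_{t_0},\kappa^2\}\,e^{-c\kappa^2\min\{|t-t_0|,\Delta\}}\quad\text{whenever }|t-t_0|\ge r,
\end{equation}
and
\begin{equation}\label{eq:mass}
\sum_{t:|t-t_0|\ge r}\alpha_t\le e^{-c\kappa^2r}.
\end{equation}
In particular, $|\hat t-t_0|<r$. Without Assumption \ref{ass:data}c., the same holds with $\omega(r)$ in \eqref{eq:snr} replaced by $\bar\omega(r)=\sum_{j\ge0}\omega(2^jr)$.
\end{theorem}

Geometric mixing and more than four moments give $\Sigma<\infty$, and hence $\bar\omega(r)\le4\sqrt{\Sigma/r}$. Restricting the support of $\pi$ does not alter the remaining ratios $\alpha_t/\alpha_{t_0}$. So case (i) gives Theorem 1 of \cite{CP}, whose intervals for the variance ratio we read as compact, with $\sqrt T\log^{1+\epsilon}T$ replaced by any sequence tending to infinity. For stationary segments, this bounded error needs only finite variances and mixing at some rate.

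In the dependent setting of \cite{BCP}, case (ii) gives $|\hat t-t_0|=O_P(\kappa^{-2})$ as soon as $\Delta\kappa^2/\log T\to\infty$. This removes the factor $g_T\log^2T$ from the error, weakens the signal condition from $g_T\log^2T$ to $\log T$, and allows $m=1$. When $m=1$, the factor $\log T$ in (ii) cannot be replaced by one of smaller order; see the end of Section \ref{sec:proof1}.

The next result shows that \eqref{eq:snr} is necessary for every $Q$ and $\zeta$.

\begin{theorem}\label{thm:lower}
Let $\eta\in(0,1)$, let $\cW\subset\{2,\dots,T\}$ consist of $n$ consecutive integers, and suppose that $0<\kappa\le\eta^2\omega(n)/(40B)$. There are laws $P_{t_0}$, $t_0\in\cW$, that satisfy Assumption \ref{ass:data} with change point $t_0$ and $v=1+\kappa$, and whose pairwise total variation distances are at most $\eta$. Consequently, every data-dependent set $\hat S$ satisfies
\begin{equation}\label{eq:size}
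\min_{t_0\in\cW}\E_{P_{t_0}}|\hat S|\ \ge\ n\Big\{\min_{t_0\in\cW}P_{t_0}(t_0\in\hat S)-\eta\Big\}.
\end{equation}
Under each law, the whole sequence $(Y_t)$ is a martingale difference sequence with mixing coefficients at most $\zeta_k$. The two stationary regimes do not depend on $t_0$.
\end{theorem}

Let $\cP(T,\kappa)$ be the class of laws that satisfy Assumption \ref{ass:data} with $|v-1|=\kappa$ and $T/4\le t_0\le3T/4$. Whenever we work with this class, we take $m=\lceil T/4\rceil$. Let $r^*_\delta(T,\kappa)$ be the smallest integer $r$ for which some estimator $\tilde t$ has $P(|\tilde t-t_0|\ge r)\le\delta$ for all $P\in\cP(T,\kappa)$.

\begin{corollary}\label{cor:minimax}
For each $\delta\in(0,1)$ there is a constant $C_\delta$, depending only on $\delta$, $B$ and $a_0$, such that for all $T\ge8$ and $0<\kappa\le1$,
\[
C_\delta^{-1}\min\{T,N(C_\delta\kappa)\}\le r_\delta^*(T,\kappa)\le C_\delta\min\{T,N(\kappa/C_\delta)\}.
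\]
The posterior mode attains the upper bound. Moreover, if $u_\kappa$ solves $I(u_\kappa)=\kappa$, then
\begin{equation}\label{eq:N}
\kappa^{-2}V(u_\kappa)\le N(\kappa)\le\lceil4\kappa^{-2}V(u_{\kappa/2})\rceil.
\end{equation}
\end{corollary}

Table \ref{tab:rates} evaluates \eqref{eq:N} for polynomial tails. In every entry $N(\kappa/2)\lesssim N(\kappa)$, so the minimax error has order $\min\{T,N(\kappa)\}$. This doubling property also gives $\bar\omega\lesssim\omega$, so the same rates hold without stationarity.

\begin{table}[ht]\centering
\caption{Order of $N(\kappa)$ as $\kappa\to0$ when $Q(u)\asymp u^{-2/\nu}$, $2<\nu\le\infty$. Here $\chi=4/\nu$ in the first two rows and $\chi=4/\nu+1/\beta$ in the third.}\label{tab:rates}
\medskip
\begin{tabular}{l|ccc}
\hline
$\zeta_k$, $k\ge1$ & $\chi<1$ & $\chi=1$ & $\chi>1$\\ \hline
$0$ & $\kappa^{-2}$ & $\kappa^{-2}\log(1/\kappa)$ & $\kappa^{-\nu/(\nu-2)}$\\
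$e^{-\beta k}$ & $\kappa^{-2}$ & $\kappa^{-2}\log^2(1/\kappa)$ & $\kappa^{-\nu/(\nu-2)}\log(1/\kappa)$\\
$(k+1)^{-\beta}$ & $\kappa^{-2}$ & $\kappa^{-2}\log(1/\kappa)$ & $\kappa^{-(1+1/\beta)/(1-2/\nu)}$\\ \hline
\end{tabular}
\end{table}

\section{Extensions}\label{sec:ext}

\textbf{\textit{Credible sets.}} We measure the level $p\in(0,1)$ by $\Lambda=\log\{1/(1-p)\}$.

\begin{theorem}\label{thm:cs}
There is a constant $C'$, depending only on $B$ and $a_0$, such that under the conditions of Theorem \ref{thm:upper} the following hold with probability at least $1-\delta$.
\begin{enumerate}[a.]
\item $\CS(p)\subset\{t:|t-t_0|<\rho\}$ for every integer $\rho$ with $\max\{r,C'\Lambda/\kappa^2\}\le\rho\le\Delta$.
\item If $r\le\Delta/8$ and $\Lambda\ge C'\kappa^2r$, then $t_0\in\CS(p)$.
\end{enumerate}
\end{theorem}

Thus, for $r$ small relative to $\Delta$, the level $\Lambda=C'\kappa^2r$ gives a confidence set of diameter $O(r)$. By \eqref{eq:size}, this size is optimal in the same sense as in Corollary \ref{cor:minimax}. A much lower level fails.

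\begin{theorem}\label{thm:fail}
For each $\eta\in(0,1)$ there is a constant $C_\eta>1$, depending only on $\eta$, $B$ and $a_0$, with the following property. Suppose that $\kappa_0$ and the positive integers $n,r$ satisfy
\[
C_\eta\,\omega(r)\le\kappa_0\le\omega(n)/C_\eta,\qquad \kappa_0^2n\ge C_\eta\{1+\Lambda+\log(r/n)\}.
\]
Then, under Assumption \ref{ass:prior}, for all large $T$ there are $\kappa\in[\kappa_0,2\kappa_0]$ and $P\in\cP(T,\kappa)$ with $P(t_0\in\CS(p))\le\eta$.
\end{theorem}

In the last two columns of Table \ref{tab:rates}, we can take $n\asymp r\asymp N(\kappa_0)$. There the level needed for uniform coverage is exactly $\Lambda\asymp\kappa^2N(\kappa)$. For general $Q$ and $\zeta$, define the worst-case coverage
\[
\mathrm{cov}(p)=\inf_{0<\kappa_0\le1}\ \liminf_{T\to\infty}\ \inf_{\kappa_0\le\kappa\le1}\ \inf_{P\in\cP(T,\kappa)}P(t_0\in\CS(p)).
\]

\begin{corollary}\label{cor:dmr}
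If $\Sigma<\infty$, then $N(\kappa)\asymp\kappa^{-2}$ as $\kappa\to0$, and $\mathrm{cov}(p)\to1$ as $p\to1$. If $\Sigma=\infty$, then $\kappa^2N(\kappa)\to\infty$ as $\kappa\to0$, and $\mathrm{cov}(p)=0$ for every $p<1$.
\end{corollary}

\noindent\textbf{\textit{Varying mean.}} Corollary 1 of \cite{CP} allows an estimated mean, provided that the estimate is bounded and independent of the noise. Neither condition is needed.

\begin{corollary}\label{cor:mean}
Suppose that we observe $\mu_t+Y_t$ and compute \eqref{eq:post} from $\mu_t+Y_t-\hat\mu_t$, where $\hat\mu$ is any estimator. Under the conditions of case (i) of Theorem \ref{thm:upper}, with a larger $C$, the bounds \eqref{eq:main} and \eqref{eq:mass} hold with probability at least
\[
1-\delta-\PP\Big(\sum_t(\hat\mu_t-\mu_t)^2>c'\sigma_l^2\kappa^2r\Big),
\]
where $c'>0$ depends only on $B$ and $a_0$.
\end{corollary}

\section{Discussion}\label{sec:disc}

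Heavy tails and slow mixing do not cost the conjugate posterior its rate optimality as a point estimator. They do affect its credible sets, which at any fixed level lose uniform coverage as soon as $\Sigma=\infty$.

The results have three limits. First, optimality is at a fixed confidence level. We do not claim the best dependence on $\delta$, and for independent sub-Gaussian data \cite{BCP} gives smaller failure probabilities at its larger radius. That paper also allows more general priors. Second, the lower bound lets the shape of the distribution change together with its variance, as the assumptions of \cite{CP,BCP} permit. If only the scale can change, other estimators may be faster. Third, we treat a single change and prove nothing about the variational algorithm for multiple changes.

\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Auxiliary derivations for the posterior}

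Let $h(w)=w-1-\log w$, $w_t=b_t/a_t$ and $D_t=a_th(w_t)\ge0$. By \eqref{eq:post},
\[
\alpha_t\propto\pi_te^{b_t}\Gamma(a_t)b_t^{-a_t}=\pi_te^{D_t}\,\Gamma(a_t)e^{a_t}a_t^{-a_t}.
\]
Stirling's formula gives $0<\log\{\Gamma(a)e^aa^{-a}\sqrt{a/(2\pi)}\}<1/(12a)$. Since $a_t\ge1/2$, for $s,t\in\cT$ we get
\begin{equation}\label{eq:ratio}
\Big|\log\frac{\alpha_t}{\alpha_s}-(D_t-D_s)-\frac12\log\frac{a_s}{a_t}\Big|\le\log B+\frac16.
\end{equation}
Next, $D_t=\max_{w>0}\{(1-1/w)b_t-a_t\log w\}$, and the maximum is attained at $w_t$. Hence, for $s<t$,
\begin{equation}\label{eq:sandwich}
\ell_{s,t}(w_t)\le D_s-D_t\le\ell_{s,t}(w_s),\qquad
\ell_{s,t}(w)=\frac12\sum_{j=s}^{t-1}\{(1-1/w)X_j-\log w\}.
\end{equation}

Set $H=8B^2$ and $\mathcal I=[1/(2B),2B]$. As $h''(w)=w^{-2}$, we have $h''/2\ge1/H$ on $\mathcal I$ and $h''/2\le H$ on $[1/(2B),\infty)$. In particular, $(w-1)^2/H\le h(w)\le H(w-1)^2$ on $\mathcal I$. For $a,a'>0$, let
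\[
J(a,x;a',y)=ah(x)+a'h(y)-(a+a')h\Big(\frac{ax+a'y}{a+a'}\Big).
\]
Taylor's theorem at the weighted mean gives
\begin{equation}\label{eq:J}
\frac1H\frac{aa'}{a+a'}(x-y)^2\le J(a,x;a',y)\le H\frac{aa'}{a+a'}(x-y)^2.
\end{equation}
The lower bound holds for $x,y\in\mathcal I$, and the upper bound holds for all $x,y\ge1/(2B)$.

\section{Auxiliary lemmas for the proof of Theorem \ref{thm:upper}}

We write $K$ for universal constants. We use Rio's covariance inequality \cite{Rio93} in the following form. If the strong mixing coefficient between $\sigma(U)$ and $\sigma(U')$ is at most $\zeta\le1$, then
\begin{equation}\label{eq:rio}
|\mathrm{Cov}(U,U')|\le4\int_0^\zeta Q_UQ_{U'},\qquad Q_U(u)=\inf\{x\ge0:\PP(|U|>x)\le u\}.
\end{equation}
We also use the maximal ergodic inequality: a nonnegative strictly stationary sequence $(e_i)$ satisfies $\PP(\sup_kk^{-1}\sum_{i=1}^ke_i>x)\le\E e_1/x$.

\begin{lemma}\label{lem:max}
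Let $(Z_i)_{i\in\mathbb Z}$ be nonnegative, with mixing coefficients at most $\zeta_k$ and $\PP(Z_i>Q(u))\le u$ for all $i$ and $u$. Let $W_k=\sum_{i=1}^k(Z_i-\E Z_i)$ and $1\le r\le n$.
\begin{enumerate}[a.]
\item $\E\max_{k\le n}|W_k|\le Kn\omega(n)$, and
$\displaystyle\E\max_{k\le n}\frac{|W_k|}{k\vee r}\le K\sum_{j\ge0:\,2^jr\le n}\omega(2^jr)$.
\item $\E\max_{k\le n}|W_k|/\sqrt k\le K\omega(n)\sqrt{n\log(2n)}$.
\item If $(Z_i)$ is strictly stationary, then $\PP(\sup_k|W_k|/(k\vee r)>x)\le K\omega(r)/x$ for $x>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $u\in(0,1)$ and write $I=I(u)$, $V=V(u)$. We construct an integer $q\ge1$ and a decomposition $W_k=W_k'+W_k''$ such that, for all $n$ and $k$,
\begin{equation}\label{eq:dec}
\E\max_{k\le n}(W'_k)^2\le KnV,\qquad |W''_k|\le\sum_{i=1}^ke_i+q\sum_{j=1}^{\lfloor k/q\rfloor}f_j.
\end{equation}
Here $e_i,f_j\ge0$ have means at most $KI$, and each of the sequences $(e_i)$ and $(f_j)$ is stationary if $(Z_i)$ is. If $u\ge1/2$, take $W'=0$, $q=1$, $f_j=0$ and $e_i=|Z_i-\E Z_i|$. Suppose from now on that $u<1/2$.

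\emph{Truncation.} Let $M=Q(2u)$ and $q=A(2u)$. Then $\zeta_q\le2u$, $uM\le I$ and $uqM^2\le\int_u^{2u}AQ^2$. Put
\[
\xi_i=Z_i\wedge M-\E(Z_i\wedge M),\qquad e_i=|(Z_i-M)_+-\E(Z_i-M)_+|.
\]
We have $\E e_i\le2I(2u)\le4I$. With $\bar Q=Q\wedge M$, we also have $Q_{\xi_i}\le\tilde Q:=\bar Q+\int_0^1\bar Q$. The functions $A\wedge q$ and $\bar Q$ are nonincreasing. Jensen's inequality and Chebyshev's integral inequality therefore give
\begin{equation}\label{eq:covsum}
\sum_{d=0}^{q-1}\int_0^{\zeta_d}\tilde Q^2=\int_0^1(A\wedge q)\tilde Q^2\le4\int_0^1(A\wedge q)\bar Q^2\le4\{2uqM^2+V(2u)\}\le8V.
\end{equation}

\emph{Sums within a block.} Take $l\le q$ consecutive terms and relabel them $\xi_1,\dots,\xi_l$. Let $s_k$ be their partial sums, $s_k^*=\max\{0,s_1,\dots,s_k\}$, $s_0^*=0$ and $d_k=s_k^*-s^*_{k-1}\in[0,|\xi_k|]$. We follow the argument of \cite[Chapter 3]{Rio17}. Since $s_k^*=s_k$ when $d_k>0$, summation by parts gives
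\[
(s_l^*)^2\le2\sum_ks_kd_k=2s_ls_l^*-2\sum_{i<k}d_i\xi_k.
\]
Hence $(s_l^*)^2\le4s_l^2-4\sum_{i<k}d_i\xi_k$. Take expectations, apply \eqref{eq:rio} and \eqref{eq:covsum} to both terms, and repeat with $-\xi_i$. This yields
\begin{equation}\label{eq:block}
\E\max_{k\le l}s_k^2\le KlV.
\end{equation}

\emph{Sums of blocks.} Let $U_j=\sum_{i=(j-1)q+1}^{jq}\xi_i$ and $G_j=\E\{U_j\mid Z_i,\ i\le(j-2)q\}$, and put $f_j=|G_j|/q$. Since $|\xi_i|\le M$, inequality \eqref{eq:rio} gives
\[
\E|G_j|=\mathrm{Cov}(\mathrm{sign}\,G_j,U_j)\le4qM\zeta_q\le8qI.
\]
Define
\[
W_k'=\sum_{j=1}^{\lfloor k/q\rfloor}(U_j-G_j)+\sum_{i=q\lfloor k/q\rfloor+1}^k\xi_i.
\]
The terms $U_j-G_j$ are martingale differences along even $j$ and along odd $j$. Their second moments are at most $\E U_j^2\le KqV$, so Doob's inequality controls the first sum. For the second sum, add \eqref{eq:block} over the blocks that partition $\{1,\dots,n\}$. This proves \eqref{eq:dec}.

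\emph{Conclusion.} By \eqref{eq:dec}, $\E\max_{k\le n}|W_k|\le K(\sqrt{nV}+nI)$. Taking the infimum over $u$ gives the first claim in a. The second follows by splitting the range of $k$ at the points $2^jr$, $j\ge1$, and using that $\omega$ is nonincreasing. Dyadic splitting in \eqref{eq:dec} also gives
\[
\E\max_{k\le n}\frac{(W_k')^2}k\le KV\log(2n),\qquad \E\sup_k\frac{(W_k')^2}{(k\vee r)^2}\le\frac{KV}r.
\]
For b., combine the first of these with
\[
\max_{k\le n}\frac{|W_k''|}{\sqrt k}\le\sum_{i\le n}\frac{e_i}{\sqrt i}+\sum_{j\le n/q}f_j\sqrt{q/j},
\]
whose mean is at most $K\sqrt n\,I$. For c., combine the second with the maximal ergodic inequality for $(e_i)$ and $(f_j)$. In both cases, take the infimum over $u$.
\end{proof}

Define the centered sums
\[
L_k=\sum_{j=t_0-k}^{t_0-1}(X_j-1),\qquad R_k=\sum_{j=t_0}^{t_0+k-1}(X_j-v),\qquad S_k=\sum_{j=T-k+1}^T(X_j-v).
\]
The first is defined for $k<t_0$ and the other two for $k\le\Delta$. All conditions below refer to these ranges. Let $\Omega(\epsilon,r)$ be the event that
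\begin{align}
&|L_k|,|R_k|\le\epsilon\kappa(k\vee r)&&\text{for all }k,\label{eq:O1}\\
&|L_k|,|S_k|\le\epsilon\kappa\sqrt{k\Delta}&&\text{for all }k\ge m,\label{eq:O2}\\
&|S_k|\le\frac k{2B}\quad\text{or}\quad\Big(a_0+\frac k2\Big)\log\Big(1+\frac k{2a_0}\Big)\le\epsilon\kappa^2\Delta&&\text{for each }k\ge m.\label{eq:O3}
\end{align}

\begin{lemma}\label{lem:event}
Fix $0<\epsilon\le1/(10H)$. Under the conditions of Theorem \ref{thm:upper}, with $C$ large enough in terms of $\epsilon$, $B$ and $a_0$, we have $\PP(\Omega(\epsilon,r))\ge1-\delta$.
\end{lemma}

\begin{proof}
Time reversal and padding with zeros do not increase mixing coefficients, so Lemma \ref{lem:max} applies to all three sums. By part c.\ and \eqref{eq:snr}, condition \eqref{eq:O1} fails with probability at most $K\delta/(\epsilon C)\le\delta/3$. Without stationarity, use part a.\ and $\bar\omega(r)$ instead. Stationarity is not used again.

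In case (i), part a.\ and $\omega(T)\le\omega(r)$ show that, with probability at least $1-\delta/3$,
\begin{equation}\label{eq:O4}
|L_k|,|S_k|\le\epsilon\kappa T/B\quad\text{for all }k.
\end{equation}
Since $T/B\le m\le\Delta$ and $\epsilon\kappa\le1/(2B)$, this implies \eqref{eq:O2} and \eqref{eq:O3}.

In case (ii), write $\Sigma_T=T\omega(T)^2\ge4$. By part b., condition \eqref{eq:O2} fails with probability at most $K\sqrt{\Sigma_T\log(2T)}/(\epsilon\kappa\sqrt\Delta)\le\delta/3$. By \eqref{eq:props}, $\omega(k)\le\sqrt{\Sigma_T/k}$ for $k\le T$. Part a.\ thus gives
\[
\PP\{|S_k|>k/(2B)\text{ for some }k\ge k_0\}\le KB\sqrt{\Sigma_T/k_0}\le\delta/3
\]
for $k_0=\lceil(3KB/\delta)^2\Sigma_T\rceil$. For $k<k_0$, the left side of the second inequality in \eqref{eq:O3} is at most a constant, depending on $B$ and $a_0$, times $\delta^{-2}\Sigma_T\log T$. That inequality therefore holds by (ii).
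\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{sec:proof1}

The constants $c_1,C_1,C_2,\dots$ depend only on $B$ and $a_0$. We choose $\epsilon\le1/(10H)$ below and then take $C$ large. By \eqref{eq:props} and \eqref{eq:snr},
\begin{equation}\label{eq:large}
B^2\Delta\ge\kappa^2\Delta\ge\kappa^2r\ge4C^2.
\end{equation}
In particular, we may assume $2a_0\le\epsilon\sqrt\Delta$. We work on $\Omega(\epsilon,r)$, and the rest of the argument is deterministic. First,
\begin{equation}\label{eq:w0}
|w_{t_0}-v|=\frac{|2a_0(1-v)+R_\Delta|}{2a_0+\Delta}\le2\epsilon\kappa,
\end{equation}
so $w_{t_0}\in\mathcal I$. For $t\in\cT$, write $k=|t-t_0|$ and $d=k\wedge\Delta$. We claim that
\begin{equation}\label{eq:drop}
D_{t_0}-D_t\ge c_1\kappa^2d\quad\text{if }k\ge r,\qquad\text{where }c_1=\frac1{20H}.
\end{equation}

\subsection{Case $t<t_0$}

Let $y=1+L_k/k$. By \eqref{eq:O1} when $k\le\Delta$, and by \eqref{eq:O2} when $k>\Delta$, we have $|L_k|\le\epsilon\kappa\sqrt{kd}$. So $y\in\mathcal I$ and $|w_{t_0}-y|\ge\kappa/2$. Also $a_{t_0}(k/2)/(a_{t_0}+k/2)\ge d/4$. By \eqref{eq:J},
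\[
D_{t_0}-D_t=J(a_{t_0},w_{t_0};k/2,y)-\frac k2h(y)\ge\frac{\kappa^2d}{16H}-\frac{H\epsilon^2\kappa^2d}2\ge c_1\kappa^2d.
\]

\subsection{Case $t>t_0$}

Here $d=k$. Let $n=T-t+1\ge m$ and $y=v+R_k/k$. Then $|y-v|\le\epsilon\kappa$, so $y\in\mathcal I$ and $|y-1|\ge\kappa/2$. By \eqref{eq:O2} and $n\le2a_t$,
\[
(w_t-v)^2=\frac{\{2a_0(1-v)+S_n\}^2}{4a_t^2}\le\frac{2\epsilon^2\kappa^2\Delta}{a_t}.
\]
Suppose first that $w_t\ge1/(2B)$. Since $a_t+k/2\ge\Delta/2$, inequality \eqref{eq:J} gives
\[
J(a_t,w_t;k/2,y)\le2H\frac{a_tk/2}{a_t+k/2}\{(w_t-v)^2+(y-v)^2\}\le5H\epsilon^2\kappa^2k.
\]
Therefore
\[
D_{t_0}-D_t=\frac k2h(y)-J(a_t,w_t;k/2,y)\ge\frac{\kappa^2k}{8H}-\frac{\kappa^2k}{20H}\ge c_1\kappa^2k.
\]
Suppose next that $w_t<1/(2B)$. As $w_t$ is a weighted mean of $1$ and $v+S_n/n$, we must have $|S_n|>n/(2B)$. Now $b_t\ge a_0$ and \eqref{eq:O3} give $D_t\le a_t\log(a_t/a_0)\le\epsilon\kappa^2\Delta$. By \eqref{eq:w0}, $D_{t_0}\ge\kappa^2\Delta/(4H)$. So \eqref{eq:drop} holds here too.

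\subsection{Normalization of the posterior}

If $T-t+1\ge\Delta/B$, which always holds in case (i), then $\log(a_{t_0}/a_t)\le\log B$. Otherwise we are in case (ii), $d\ge\Delta/2$, and $\log(a_{t_0}/a_t)\le\log T\le\kappa^2d/C$. From \eqref{eq:ratio}, \eqref{eq:large} and \eqref{eq:drop}, we obtain
\begin{equation}\label{eq:rel}
\alpha_t\le\alpha_{t_0}e^{-c_1\kappa^2d/2}\quad\text{if }k\ge r.
\end{equation}

Now consider any $t\in\cT$ with $k\le\Delta/2$. The centered sum of $X_j$ over $j\ge t$ is $R_\Delta+L_k$ or $R_\Delta-R_k$, with $L_0=R_0=0$. So $w_t$ is within $4\epsilon\kappa$ of a number between $1$ and $v$. Thus $w_t\in\mathcal I$ and $|w_t-1|\le2\kappa$. Each summand in \eqref{eq:sandwich} equals $(1-1/w)(X_j-1)-h(1/w)$. With \eqref{eq:O1} and \eqref{eq:ratio}, this gives
\begin{equation}\label{eq:local}
|\log(\alpha_t/\alpha_{t_0})|\le C_1(1+\kappa^2k+\epsilon\kappa^2r),
\end{equation}
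where $C_1$ does not depend on $\epsilon$. We fix $\epsilon=\min\{1/(10H),c_1/(8C_1)\}$.

Since $|\cT|\ge T/2\ge\Delta/2\ge\kappa^{-2}$, at least $\kappa^{-2}$ points of $\cT$ have $k\le\kappa^{-2}$. Their total mass is at most one. Hence \eqref{eq:local} and \eqref{eq:large} imply
\[
\alpha_{t_0}\le\kappa^2e^{2C_1+c_1\kappa^2r/8}\le\kappa^2e^{c_1\kappa^2r/4}.
\]
Together with \eqref{eq:rel}, this proves \eqref{eq:main} for any $c\le c_1/4$. Summing over $t$ gives
\[
\sum_{|t-t_0|\ge r}\alpha_t\le\frac{2\kappa^2e^{-c_1\kappa^2r/4}}{1-e^{-c_1\kappa^2/4}}+T\kappa^2e^{-c_1\kappa^2\Delta/4}\le C_2e^{-c_1\kappa^2r/8}.
\]
The last step uses $\kappa\le B$, together with $T\le B\Delta$ in case (i) and $\log T\le\kappa^2\Delta/C$ in case (ii). By \eqref{eq:large}, the bound \eqref{eq:mass} follows with $c=c_1/16$. Lemma \ref{lem:event} completes the proof. \qed

\medskip
\noindent\textbf{The logarithm in case (ii).} Let $\Sigma<\infty$, $m=1$, $t_0\le T/2$ and $T\kappa^2=o(\log T)$. Lemma \ref{lem:max}a.\ gives $\max_{t\le3T/4}|w_t-1|=O_P(\kappa+T^{-1/2})$, so $\max_{t\le3T/4}D_t=o_P(\log T)$. For such $t$, \eqref{eq:ratio} and $D_T\ge0$ give $\log(\alpha_T/\alpha_t)\ge\frac12\log T-D_t-O(1)$. Thus $\hat t>3T/4$ with probability tending to one.

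\section{Proof of Theorem \ref{thm:lower}}

\begin{lemma}\label{lem:dual}
There is a measurable $\theta:(0,1)\to[0,1]$ with $n\int_0^1\theta^2/A\le1$ and $\int_0^1\theta Q\ge\omega(n)/2$.
\end{lemma}

\begin{proof}
If $n\int_0^11/A\le1$, take $\theta=1$. Otherwise let $\theta=\min\{1,AQ/\lambda\}$, where by continuity we can choose $\lambda>0$ with $n\int\theta^2/A=1$. Since $AQ$ is nonincreasing, there is $u\in[0,1]$ such that $AQ\ge\lambda$ on $(0,u)$ and $AQ<\lambda$ on $(u,1)$. Then
\[
\int_0^1\theta Q=I(u)+\frac{V(u)}\lambda,\qquad\frac\lambda n=\int_0^u\frac\lambda A+\frac{V(u)}\lambda\le\int_0^1\theta Q.
\]
Both $I(u)$ and $\sqrt{V(u)/n}=\sqrt{(V(u)/\lambda)(\lambda/n)}$ are therefore at most $\int\theta Q$.
\end{proof}

\emph{Construction.} Let $\gamma=\eta^2/(8B)$ and $z\in[0,1]$. Let $\Pi$ and $\Pi'$ be independent Poisson processes on $\mathbb Z\times(0,1)$ whose intensities at each integer are
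\[
\frac{\gamma\,du}{A(u)}\qquad\text{and}\qquad\frac{z\gamma\theta(u)\,du}{A(u)}.
\]
A point $(i,u)$ is a pulse with mark $u$ and height $Q(u)/2$, active at times $i,\dots,i+A(u)-1$. The marks active at a given time form Poisson processes with intensities $\gamma\,du$ and $z\gamma\theta(u)\,du$.

Let $\Phi_t(\Xi)$ be the greatest height active at time $t$ in a configuration $\Xi$, or zero if no pulse is active. Then $\E\Phi_t(\Pi)\le\gamma B/2$, so $x_0=1-\E\Phi_t(\Pi)$ lies in $[1/2,1]$. Define
\[
X_t=\begin{cases}x_0+\Phi_t(\Pi),&t<t_0,\\ x_0+\Phi_t(\Pi\cup\Pi'),&t\ge t_0.\end{cases}
\]
Let $Y_t$ be $\sigma_l\sqrt{X_t}$ times an independent fair sign, and let $P_{t_0}$ be the law of $(Y_t)$. The $Y_t$ are martingale differences, both regimes are stationary, and $\E X_t=1$ for $t<t_0$.

\emph{Size of the change.} The function $z\mapsto\E\{\Phi_t(\Pi\cup\Pi')-\Phi_t(\Pi)\}$ vanishes at $0$. It is Lipschitz, because added pulses raise the maximum by at most the sum of their heights. For $z=1$, consider the event that no pulse of $\Pi$ and exactly one pulse of $\Pi'$ is active. It shows that the value is at least
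\[
e^{-2\gamma}\frac\gamma2\int_0^1\theta Q\ge\frac{\gamma\omega(n)}5\ge\kappa.
\]
We take the smallest $z$ for which the value is $\kappa$. Then $v=1+\kappa$.

\emph{Tails.} If $X_t>Q(u)$, some active pulse has height above $Q(u)-1\ge Q(u)/2$, and hence mark below $u$. This has probability at most $2\gamma u\le u$.

\emph{Mixing.} Fix $t$ and $k\ge1$. The expected number of pulses active at both $t$ and $t+k$ is at most
\[
2\gamma\int_0^1\frac{(A-k)_+}A\le2\gamma\zeta_k.
\]
Delete these pulses. The observations up to time $t$ and those from time $t+k$ onwards then depend on disjoint parts of the Poisson processes and on different signs, so they are independent. The deletion changes the sequence with probability at most $2\gamma\zeta_k$. The mixing coefficient is therefore at most $6\gamma\zeta_k\le\zeta_k$. The same argument applies to each stationary regime.

\emph{Total variation.} Let $\Pi'_{t_0}$ consist of the pulses of $\Pi'$ that start at or after $t_0$. Except on an event of probability at most $\gamma$, no other pulse of $\Pi'$ is active at $t_0$, and then
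\[
X_t=x_0+\Phi_t(\Pi\cup\Pi'_{t_0})\quad\text{for all }t.
\]
For two values of $t_0$ in $\cW$, the intensities of $\Pi\cup\Pi'_{t_0}$ differ at no more than $n$ integers, by the factor $1+z\theta$. The Kullback--Leibler divergence between these Poisson processes is at most
\[
n\gamma\int_0^1\frac{(1+z\theta)\log(1+z\theta)-z\theta}A\le n\gamma\int_0^1\frac{\theta^2}A\le\gamma.
\]
By Pinsker's inequality, the laws of the data are within $2\gamma+\sqrt{\gamma/2}\le\eta$ in total variation. Finally, for $s\in\cW$,
\[
\E_{P_s}|\hat S|\ge\sum_{t\in\cW}P_s(t\in\hat S)\ge\sum_{t\in\cW}\{P_t(t\in\hat S)-\eta\},
\]
which proves \eqref{eq:size}. \qed

\medskip
We record one more consequence. Let $P_*$ be the law obtained with $z=0$, which depends on neither $t_0$ nor $\kappa$. Pulses that start after $\cW$ do not affect the observations in $\cW$. The same computation thus gives
\begin{equation}\label{eq:star}
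|P_{t_0}(F)-P_*(F)|\le\eta\quad\text{for all }F\in\sigma(X_t:t\in\cW).
\end{equation}

\subsection{Proof of Corollary \ref{cor:minimax}}

If $r=N(\delta\kappa/C)\le T/4$, apply case (i) of Theorem \ref{thm:upper}. Otherwise use $|\hat t-t_0|<T$. This gives the upper bound.

For the lower bound, let $\eta=(1-\delta)/2$ and $n=\min\{\lfloor T/2\rfloor,N(40B\kappa/\eta^2)-1\}$. If $n=0$, use $r^*_\delta\ge1$. Otherwise Theorem \ref{thm:lower} applies to a window of length $n$ in $[T/4,3T/4]$. Take $\hat S=\{t:|t-\tilde t|<r^*_\delta\}$ for an optimal estimator $\tilde t$. Then \eqref{eq:size} gives $2r^*_\delta\ge n(1-\delta)/2$.

The upper bound in \eqref{eq:N} follows by taking $u=u_{\kappa/2}$ in \eqref{eq:omega}. Conversely, if $\omega(n)\le\kappa$, a minimizer $u$ in \eqref{eq:omega} has $u\le u_\kappa$, so $V(u_\kappa)\le V(u)\le n\kappa^2$. For Table \ref{tab:rates}, we have $u_\kappa\asymp\kappa^{1/(1-2/\nu)}$, and $A(u)$ has order $1$, $\log(e/u)$ and $u^{-1/\beta}$ in the three rows. Integration gives the entries. \qed

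\section{Proofs of the results in Section \ref{sec:ext}}

By the definition of the credible set,
\begin{equation}\label{eq:hpd}
t\in\CS(p)\quad\Longrightarrow\quad\sum_{s:\alpha_s\le\alpha_t}\alpha_s\ge1-p.
\end{equation}

\subsection{Proof of Theorem \ref{thm:cs}}

We work on $\Omega(\epsilon,r)$, which is contained in $\Omega(\epsilon,\rho)$ for $r\le\rho\le\Delta$. So \eqref{eq:main} and \eqref{eq:mass} hold with $\rho$ in place of $r$. If $t\in\CS(p)$ and $|t-t_0|\ge\rho$, then \eqref{eq:hpd} and \eqref{eq:large} give
\[
e^{-\Lambda}\le(1+2\rho\kappa^2)e^{-c\kappa^2\rho}<e^{-c\kappa^2\rho/2}.
\]
This is impossible when $C'\ge2/c$, which proves a.

For b., \eqref{eq:local} gives $|\log(\alpha_t/\alpha_{t_0})|\le C_3\kappa^2r$ for all $t\in\cT$ with $|t-t_0|<2r$. The set $\{t:|t-t_0|<r\}$ has mass at least $1/2$, so $\alpha_{t_0}\ge e^{-C_3\kappa^2r}/(4r)$. Since $|\cT|\ge4r$, at least $r$ points of $\cT$ satisfy $r\le|t-t_0|<2r$. Each of them has $\alpha_t<\alpha_{t_0}$. Their total mass is at least $e^{-2C_3\kappa^2r}/4$, which is at least $1-p$ for large $C'$. If $\CS(p)$ omitted $t_0$, it would omit all these points and could not have mass above $p$. \qed

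\subsection{Proof of Theorem \ref{thm:fail}}

It suffices to prove the bound $6\eta$ in place of $\eta$. Let $\cW$ be the $n$ consecutive times starting at $\lceil T/2\rceil$. For large $C_\eta$, Theorem \ref{thm:lower} provides laws $P_{t_0,v}$ for all $t_0\in\cW$ and $v\in[1+\kappa_0,1+2\kappa_0]\subset(1,2]$. We bound the coverage averaged over uniform $t_0$ and $v$. Note that $r>n\ge C_\eta$.

\emph{Reduction to the window.} For large $T$, Theorem \ref{thm:upper} applies with $\delta=\eta$, and $e^{-c\kappa_0^2r}\le(1-p)/2$. On its event, \eqref{eq:hpd} shows that $t_0\in\CS(p)$ implies $\alpha_{t_0}\ge(1-p)/(4r)$. In that case, at most $\eta n$ times $t$ have $\alpha_t/\alpha_{t_0}>4r/\{(1-p)\eta n\}$. Define
\[
g_v(t)=\frac12\sum_{j\in\cW,\,j\ge t}\{(1-1/v)X_j-\log v\},\qquad M=\Lambda+\log\frac{4r}{\eta n}+\log B+1.
\]
As $T\to\infty$, Lemma \ref{lem:max}a.\ gives $\max_{t\in\cW}|w_t-v|\to0$ in probability. By \eqref{eq:ratio} and \eqref{eq:sandwich}, with probability tending to one,
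\[
|\log(\alpha_t/\alpha_{t_0})-g_v(t)+g_v(t_0)|\le\log B+1\quad\text{for all }t\in\cW.
\]
Let $\mathcal S_v$ be the set of $s\in\cW$ for which at most $\eta n$ times $t\in\cW$ have $g_v(t)>g_v(s)+M$. This set depends only on $v$ and the data in $\cW$. Hence \eqref{eq:star} gives
\begin{equation}\label{eq:reduce}
P_{t_0,v}(t_0\in\CS(p))\le P_*(t_0\in\mathcal S_v)+2\eta+o(1).
\end{equation}

\emph{Averaging over $v$.} Fix the data. Call an ordered pair $(s,t)\in\cW^2$ tied if $|g_v(s)-g_v(t)|\le M$. All but at most $\eta n$ points of $\mathcal S_v$ have $g_v$ within $M$ of its minimum over $\mathcal S_v$. So there are at least $(|\mathcal S_v|-\eta n)_+^2$ tied pairs.

At most $3\eta^2n^2$ pairs have $|s-t|<\eta^2n$. For any other pair, let $\bar X$ be the average of $X_j$ over $s\wedge t\le j<s\vee t$. Then
\[
|g_v(s)-g_v(t)|\ge\frac{\kappa_0\eta^2n}4\Big|\bar X-\frac{v\log v}{v-1}\Big|.
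\]
The derivative of $v\log v/(v-1)$ is $h(v)/(v-1)^2$, which is at least $1/8$ on $(1,2]$. The fraction of values of $v$ for which this pair is tied is thus at most $64M/(\kappa_0^2\eta^2n)$. This is at most $\eta^2$ for large $C_\eta$.

The average number of tied pairs is therefore at most $4\eta^2n^2$. By Jensen's inequality, the average of $|\mathcal S_v|/n$ is at most $3\eta$. Averaging \eqref{eq:reduce} and using dominated convergence, we find that the average coverage is at most $5\eta+o(1)$. \qed

\subsection{Proof of Corollary \ref{cor:dmr}}

The statements about $N$ follow from \eqref{eq:N}. If $\Sigma<\infty$, take $r=\lceil C^2\Sigma/(\delta\kappa)^2\rceil$ in Theorem \ref{thm:cs}b. Then $\mathrm{cov}(p)\ge1-\delta$ whenever $\Lambda\ge C'(C^2\Sigma/\delta^2+1)$.

If $\Sigma=\infty$, fix $p$ and $\eta$. For a large integer $l$, replace $Q$ by $Q\wedge l$ and set $\zeta_k=0$ for $k\ge l$. This defines a subclass with the same $B$, whose integral $\Sigma'$ is finite and as large as we wish. Let $\omega'$ be its function \eqref{eq:omega}. Choose $n$ with $\omega'(n)\ge\frac12\sqrt{\Sigma'/n}$, and put $\kappa_0=\omega'(n)/C_\eta$ and $r=\lceil4C_\eta^4\rceil n$. Then $C_\eta\omega'(r)\le\kappa_0$ and $\kappa_0^2n\ge\Sigma'/(4C_\eta^2)$, while $r/n$ does not depend on $\Sigma'$. For large $\Sigma'$, Theorem \ref{thm:fail} gives $\mathrm{cov}(p)\le\eta$. \qed

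\subsection{Proof of Corollary \ref{cor:mean}}

After enlarging $C$, the bounds \eqref{eq:O1} and \eqref{eq:O4} hold with $\epsilon/2$ in place of $\epsilon$, with probability at least $1-\delta$. Suppose also that $\sum_t(\hat\mu_t-\mu_t)^2\le c'\sigma_l^2\kappa^2r$, and let $\hat X_t=(Y_t+\mu_t-\hat\mu_t)^2/\sigma_l^2$. On any interval, the Cauchy--Schwarz inequality gives
\[
\Big|\sum_j(\hat X_j-X_j)\Big|\le2\Big(c'\kappa^2r\sum_jX_j\Big)^{1/2}+c'\kappa^2r.
\]
The intervals in \eqref{eq:O1} have $\sum_jX_j\le2B(k\vee r)$, so the right side is at most $(2\sqrt{2Bc'}+Bc')\kappa(k\vee r)$. For the intervals in \eqref{eq:O4}, the same holds with $T$ in place of $k\vee r$. For small $c'$, the sums of $\hat X_j$, centered at $1$ and $v$ as before, therefore satisfy \eqref{eq:O1} and \eqref{eq:O4}, and hence \eqref{eq:O2} and \eqref{eq:O3}. The deterministic argument of Section \ref{sec:proof1} now applies to $\hat X$. \qed

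\end{document}
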